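\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{The SPDE Limit Experiment for a Molecular Model\\ of Cell Repolarisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a stochastic partial differential equation (SPDE) captures all statistical information in a movie of reacting molecules. Of order $N$ Brownian molecules move on a circle. They are degraded at constant rates and produced at smooth nonlinear mean-field rates, as in a molecular version of the Meinhardt model. Only the activator is observed, through the exact but unlabelled positions of its molecules in frames taken $\delta^2$ apart. If $N\delta^2\to\infty$, we prove local asymptotic normality jointly in all parameters, including those of the hidden species. The limit experiment consists of the activator component of the linear fluctuation SPDE and one independent Gaussian variable. The latter carries explicit information of order $\delta^{-3}$ on the activator diffusivity. An example shows that the condition $N\delta^2\to\infty$ cannot be weakened for this class of models.
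\end{abstract}

\section{Introduction}

In cell biology, an SPDE is an effective description of finitely many molecules. Statistical methods for SPDEs draw much of their power from the finest observed scales, where this description is most doubtful. It is therefore important to know whether the precision promised by an SPDE is present in molecular data, and whether the molecules carry further information that the SPDE has lost.

Altmeyer, Bretschneider, Jan\'ak and Rei{\ss} \cite{ABJR} proposed a stochastic version of Meinhardt's model \cite{Mei} for cell repolarisation,
\begin{equation}\label{eq:abjr}
\partial_tA=D_A\Delta A+f_A(A,I,x)+\sigma_A\xi_A,\qquad
\partial_tI=D_I\Delta I+f_I(A,I,x)+\sigma_I\xi_I,
\end{equation}
posed on the cell contour and driven by space-time white noise. The limited number of molecules is one of their motivations for the noise. They estimate $D_A$ from the fluctuations of local measurements of the activator $A$, while the inhibitor $I$ stays hidden. The same data had been used in \cite{LLB} to fit all parameters of the deterministic equation by least squares. The two approaches use different features of the movie, and it is not clear that together they exhaust it.

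Much is known about inference when the SPDE is taken as given. See \cite{AR} for local measurements, \cite{HT} for discrete observations, \cite{GR} for efficient estimation of reaction terms and \cite{PFABS} for activator-inhibitor systems. A coupled linear model with a hidden component is studied in \cite{GG}. Linear SPDEs also arise as fluctuation limits of reacting particle systems \cite{Kot,Blo}, and such Gaussian approximations are used to compute Fisher information for reaction networks \cite{KCRS}. A fluctuation theorem, however, concerns only the law of smooth averages. It gives no upper bound on the information in the molecular positions.

Since molecules cannot be followed between frames, the likelihood is a sum over all matchings. Even without reactions it is a permanent, which is approximated numerically in \cite{CKKVZ}. The closest rigorous result known to us is due to Harchaoui, Liu and Pal \cite{HLP}. They obtain the first two chaos terms of a conditional expectation given two unlabelled samples, for a fixed transition kernel with a spectral gap. Related work bounds divergences of permutation mixtures \cite{HNW} and estimates transport from unlabelled snapshots \cite{NIT}. In our problem the spectral gap closes and the number of frames diverges. In addition, molecules appear and disappear, and they interact with species that are never seen.

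We determine the limit experiment of such a movie on the circle, for smooth mean-field production rates and constant degradation rates. The only condition linking the system size $N$ to the frame interval $\delta^2$ is $N\delta^2\to\infty$. It says that the number of reactions per frame \emph{in the whole cell} diverges, however slowly. Two statistics are then locally asymptotically sufficient for all parameters. One is the macroscopic concentration of the activator, which behaves like one component of an SPDE. The other is a single quadratic functional of local measurements. No tracking or counting of individual molecules improves on them. If $N\delta^2$ stays bounded, the conclusion can fail, even when the number of molecules per pixel diverges.

The proof rests on exact identities between different ways of linking two frames. The main one trades a degradation and a production, at opposite ends of a macroscopic arc, for a shift of the links along the arc. This move is reminiscent of worm algorithms \cite{PS}. The resulting replacement estimates play the role of the first and second order Boltzmann--Gibbs principles \cite{BR,GJ}, with conditioning in place of time averaging. We treat the interaction by the change of measure of \cite{Szn,ST}, and we pass to incomplete data through conditional laws, in the spirit of \cite{LY}.

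Section~\ref{sec:model} introduces the model and Section~\ref{sec:est} states the main theorem. Section~\ref{sec:rare} shows that its condition is sharp, and Section~\ref{sec:disc} discusses its scope. Proofs are given in Appendix~\ref{app}.

\section{The molecular Meinhardt model}\label{sec:model}

Let $\Lambda=\R/L\Z$, fix $T>0$, and let $\mathbb S$ be a finite set of species containing the activator $A$. Denote by $\mu^s_t$ the counting measure of the molecules of species $s$ at time $t$. The $\mu_0^s$ are independent Poisson processes with intensities $Nu_0^s(x)\,dx$. Each molecule performs an independent Brownian motion with generator $D_s\Delta$ and is degraded at rate $r_s$. New molecules of species $s$ are produced with intensity
\[
N\,B_s\big(x,z^N_{t-}(x)\big)\,dx\,dt,\qquad z^N_t=(N^{-1}\kappa*\mu^s_t)_{s\in\mathbb S},
\]
where $\kappa$ is a fixed smooth probability density on $\Lambda$.

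The parameter $\vt=(D,\theta)$ lies in an open subset of $(0,\infty)\times\R^d$, and $D_A=D$. We assume that $D_s$, $r_s$, $u_0^s(x)$ and $B_s(x,z)$ are strictly positive $C^\infty$ functions of $\vt$, $x$ and $z\in(0,\infty)^{\mathbb S}$. On $[0,\infty)^{\mathbb S}$ the $B_s$ are nonnegative and grow at most linearly, locally uniformly in $\vt$. The kinetics of \cite{ABJR} correspond to $\mathbb S=\{A,I\}$ and
\[
B_A(x,z)=r_A\frac{\zeta(x)(b_A+z_A^2)}{(\zeta_I+z_I)(1+\zeta_Az_A^2)},\qquad B_I(x,z)=b_Iz_A,
\]
with a positive extracellular signal $\zeta$. Here $\theta$ may contain all kinetic constants, the signal strength, the diffusivity $D_I$ and parameters of the initial profiles.

The mean-field equation
\begin{equation}\label{eq:pde}
\partial_tu^s=D_s\Delta u^s-r_su^s+b^s,\qquad b^s(t,x)=B_s(x,\kappa*u_t(x)),
\end{equation}
has a unique solution starting from $(u_0^s)$. It is strictly positive and smooth in $(\vt,t,x)$. The fluctuations $U^{s,N}_t=N^{-1/2}(\mu^s_t-Nu^s_t)$ are described by the linear SPDE
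\begin{equation}\label{eq:spde}
\begin{split}
dU^s={}&\big(D_s\Delta U^s-r_sU^s+\nabla_zB_s(\cdot,\kappa*u)\cdot\kappa*U\big)\,dt\\
&+\sqrt{b^s}\,dW^s_1-\sqrt{r_su^s}\,dW_2^s-\partial_x\big(\sqrt{2D_su^s}\,dW_3^s\big).
\end{split}
\end{equation}
The $W^s_i$ are cylindrical Wiener processes on $L^2(\Lambda)$, the initial values $U_0^s$ are white noises with intensities $u_0^s$, and all of these are independent. The noise in component $s$ has the covariance operator
\[
\mathcal C^s_t\varphi=(b^s_t+r_su^s_t)\varphi-(2D_su^s_t\varphi')'.
\]

\section{Parameter estimation}\label{sec:est}

Let $\delta=L/\ell$ for an integer $\ell\to\infty$, and put $t_j=j\delta^2$ and $n=\lfloor T/\delta^2\rfloor$. A molecule travels a distance of order $\delta$ between frames, so we think of $\ell$ as the number of pixels. We observe the \emph{movie}
\[
(\mu^A_{t_j})_{0\le j\le n},
\]
whose law is denoted by $\PP_\vt$. The system size $N=N_\delta$ tends to infinity.

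Fix $\vt$ and consider the local alternatives
\[
\vt_h=(D+\eps h_0,\ \theta+N^{-1/2}h_1),\qquad h=(h_0,h_1)\in\R\times\R^d,\qquad \eps=(N+\delta^{-3})^{-1/2}.
\]
We suppose that $N\eps^2\to\tau\in[0,1]$, which always holds along a subsequence. The mean activator profile then moves by $N^{-1/2}m_h+o(N^{-1/2})$, where
\[
m_h=\sqrt\tau\,h_0\,\partial_Du^A+h_1\cdot\nabla_\theta u^A .
\]

Our first statistic is the macroscopic field
\[
\bar U_\vt=\Big(U_0^{A,N},\ \big(U^{A,N}_{\delta^2\lfloor t/\delta^2\rfloor}\big)_{t\le T},\ U^{A,N}_{t_n}\Big)\in\mathcal E:=H^{-1}(\Lambda)\times L^2([0,T];H^{-1}(\Lambda))\times H^{-1}(\Lambda),
\]
centred at the parameter $\vt$. We also view $U^A$ and $m_h$ as elements of $\mathcal E$, by recording initial value, path and final value.

The second statistic uses local measurements. For a Schwartz function $K$ and $a\in\R/\ell\Z$ put
\[
X_j(K)=X_j(a,K)=\int_\Lambda\sum_{i\in\Z}K(x/\delta-a+i\ell)\,\mu^A_{t_j}(dx).
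\]
Define $\tilde X_j$ in the same way from $\mu^A_{t_j}-Nu^A_{t_j}$. Let $p$ be the $N(0,2D)$ density, with Fourier transform $\hat p(k)=\exp(-Dk^2)$. Write $PK=p*K$, $q=\exp(-r_A\delta^2)$ and $\rho_j(a)=N\delta\,u^A(t_j,\delta a)$. Given an even cut-off $\chi\in C_c^\infty(\R\setminus\{0\};[0,1])$, define $K$ by
\[
\hat K(k)=-\mathrm ik\,\chi(k)\,\frac{\hat p(k)^{1/2}}{1-\hat p(k)^2}.
\]
We multiply a forward and a backward prediction error and correct the mean:
\begin{equation}\label{eq:Y}
\begin{gathered}
M_j=\tilde X_{j+1}(K)-q\tilde X_j(PK),\qquad M_j'=\tilde X_j(K)-\tilde X_{j+1}(PK),\\
Y_j=-\int_0^\ell\frac{M_jM_j'+X_{j+1}(K\cdot PK)-q^2X_j(PK\cdot P^2K)}{\rho_j(a)}\,da,\qquad
\bar Y=\eps\sum_{j<n}Y_j .
\end{gathered}
\end{equation}
The limiting variance of $\bar Y$ will be $\Sigma=(1-\tau)LT\mathcal J(D)$, where
\begin{equation}\label{eq:J}
\mathcal J(D)=\frac1{2\pi}\int_\R\frac{k^4\hat p^2(1+\hat p^2)}{(1-\hat p^2)^2}\,dk
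=\frac{3D^{-5/2}}{32\sqrt{2\pi}}\sum_{i\ge1}\frac{2i-1}{i^{5/2}}\approx0.145\,D^{-5/2}.
\end{equation}
Finally, let $\mathcal H$ be the Cameron--Martin space of the Gaussian element $U^A$ from \eqref{eq:spde}. For $m\in\mathcal H$, let $\langle m,U^A\rangle_{\mathcal H}$ be the associated Wiener integral.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}. Assume $N\delta^2\to\infty$ and $N\eps^2\to\tau$, and let $\chi=\chi_\delta$ increase to $1$ on $\R\setminus\{0\}$ sufficiently slowly. Then $m_h\in\mathcal H$ for every $h$. Under $\PP_\vt$, jointly for any finitely many $h$,
\[
(\bar U_\vt,\bar Y)\xrightarrow{d}(U^A,Y),\qquad
\log\frac{d\PP_{\vt_h}}{d\PP_\vt}\xrightarrow{d}\langle m_h,U^A\rangle_{\mathcal H}-\tfrac12\|m_h\|_{\mathcal H}^2+h_0Y-\tfrac12\Sigma h_0^2,
\]
where $Y\sim N(0,\Sigma)$ is independent of $U^A$. Thus the movie is locally asymptotically normal, with information matrix $\mathcal I$ given by
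\[
h^\top\mathcal Ih=\|m_h\|_{\mathcal H}^2+\Sigma h_0^2 .
\]
Its limit experiment is the observation of $(U^A+m_h,\ Y+\Sigma h_0)$.
\end{theorem}

The limiting likelihood ratios are functions of the limit of $(\bar U_\vt,\bar Y)$. In this sense the two statistics are locally asymptotically sufficient. There is no upper restriction on $N$.

\begin{remark}
Both terms of $\mathcal I$ are SPDE informations. The field $U^A+m_h$ is the activator component of \eqref{eq:spde} after the first order effect of the parameter change has been added to the drift and the initial value. The noise coefficients stay fixed at $\vt$. The usual formula for the Cameron--Martin norm of a linear image gives
\[
\|m_h\|^2_{\mathcal H}=\min_{m:\ m^A=m_h}\ \sum_{s\in\mathbb S}\Big(\int_\Lambda\frac{m^s(0,x)^2}{u_0^s(x)}\,dx+\int_0^T\langle F^s_t,(\mathcal C_t^s)^{-1}F^s_t\rangle\,dt\Big),
\]
where $F^s=(\partial_t-D_s\Delta+r_s)m^s-\nabla_zB_s\cdot\kappa*m$. The minimum over the other components accounts for their being hidden.

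For the second term, consider $\partial_tA=D\Delta A+\sigma\xi$ with $\sigma^2/D$ known. In equilibrium its nonconstant Fourier modes, sampled at the $t_j$, are autoregressions with known variances and correlations $\hat p(k)$, $k\in(2\pi/\ell)\Z\setminus\{0\}$. The integrand in \eqref{eq:J} is their Fisher information per step, so the total is asymptotic to $LT\mathcal J(D)\delta^{-3}$. The corresponding rate $\delta^{3/2}$ is the one found numerically in \cite{ABJR} for the linear equation with order $\delta^{-1}$ local measurements.
\end{remark}

Theorem~\ref{thm:main} and the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdVW} yield bounds for all procedures based on the molecular positions.

\begin{corollary}
Consider the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Suppose $\mathcal I$ is invertible. For any estimators $(\hat D,\hat\theta)$ put $\hat h=(\eps^{-1}(\hat D-D),N^{1/2}(\hat\theta-\theta))$. Then
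\[
\sup_{H\text{ finite}}\ \liminf_{\delta\to0}\ \max_{h\in H}\ \E_{\vt_h}|\hat h-h|^2\ge\operatorname{tr}\mathcal I^{-1}.
\]
\item[(ii)] For $h=(0,h_1)$, we have $\|\PP_{\vt_h}-\PP_\vt\|_{TV}\to0$ if and only if $h_1\cdot\nabla_\theta u^A\equiv0$.
\end{enumerate}
\end{corollary}

By (ii), a kinetic parameter or a hidden diffusivity is visible at the scale $N^{-1/2}$ exactly when it changes the deterministic activator profile to first order.

\section{The effect of rare reactions}\label{sec:rare}

One might expect the theorem to hold as soon as the number $N\delta$ of molecules per pixel diverges. This is false. With few reactions per frame, the movie reveals the turnover of molecules, in addition to the balance between production and degradation.

\begin{theorem}\label{thm:rare}
Let $\mathbb S=\{A\}$, $B_A\equiv r_A=\theta>0$ and $u_0^A\equiv1$, so that $m_h=0$ for all $h$. Let $N\to\infty$ and $h=(0,h_1)$ with $h_1\ne0$. Then
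\[
\|\PP_{\vt_h}-\PP_\vt\|_{TV}\to0\quad\Longleftrightarrow\quad N\delta^2\to\infty .
\]
In particular, for sequences with $N\to\infty$ and $N\eps^2\to\tau$, the conclusion of Theorem~\ref{thm:main} holds for all models of Section~\ref{sec:model} if and only if $N\delta^2\to\infty$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The fit of the mean profile in \cite{LLB} and the fluctuation analysis in \cite{ABJR} point to two sources of information. Theorem~\ref{thm:main} shows that, once reactions are frequent, there is no third source at the scales considered. It also prescribes the weights. The profile should be fitted in the Cameron--Martin norm of \eqref{eq:spde}, and the local measurements should be combined as in \eqref{eq:Y}. Compared with \eqref{eq:abjr}, the molecular noise has a conservative part and an intensity that follows the concentration.

The result is local in the parameter, and we have not constructed a globally consistent estimator. The interaction kernel $\kappa$ is fixed, so strictly local reactions are not covered. The proof uses the one-dimensional geometry of the contour, and we do not determine the threshold on a two-dimensional membrane.

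\appendix
\section{Proofs}\label{app}

Limits are taken as $\delta\to0$, and $\lesssim$ hides constants independent of $\delta$ and $j$. Put
\[
\lambda=N\delta^2,\qquad \rho=N\delta=\lambda\ell/L .
\]
Until Section~\ref{app:rare} we assume $\lambda\to\infty$. We drop the index $A$ from $u^A,b^A,r_A,\mathcal C^A$ and $\mu^A$ when only the activator is involved.

\subsection{Reduction to independent molecules}

Let $\Q_\vt$ denote the system with the deterministic production intensities $Nb^s$. Under $\Q_\vt$ the species are independent, the life histories of each species form a Poisson process, and $\mu^s_t$ has intensity $Nu_t^s$. Likelihood ratios refer to the movie unless stated otherwise.

Let $\Pi^s$ be the point process of production times and places, and $\tilde\Pi^s=N^{-1/2}(\Pi^s-Nb^s)$. We call \eqref{eq:spde} without the term $\nabla_zB_s$ the \emph{decoupled equation}, and write $U^\circ$ for its activator component.

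Suppose $\vt_\delta\to\vt$. Under $\Q_{\vt_\delta}$, the field $\bar U_{\vt_\delta}$ and any finitely many variables $U^{s,N}_t(\varphi)$, $\tilde\Pi^s(g)$ converge jointly to their counterparts in the decoupled equation. The counterpart of $\tilde\Pi^s(g)$ is $\int g\sqrt{b^s}\,dW_1^s$. Indeed, these variables are normalised compensated Poisson integrals of bounded functions, and It\^o's formula identifies their covariances. Tightness in $\mathcal E$ follows from $\E\|\bar U_{\vt_\delta}\|^2\to\E\|U^\circ\|^2$.

We may assume that the $B_s$ are bounded away from $0$ and $\infty$ and have bounded derivatives. To see this, modify them outside a neighbourhood of the range of $(\kappa*u^s)_s$. By the uniform law of large numbers, $z^N$ stays in that neighbourhood with $\Q_{\vt_\delta}$-probability tending to one. The proof of Proposition~\ref{prop:int} shows that the modified interacting system is contiguous to $\Q_{\vt_\delta}$ on complete histories. So the modification changes $\PP_{\vt_\delta}$ by $o(1)$ in total variation.

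For smooth $\varphi(t,x)$ define a continuous linear functional on $\mathcal E$ by
\[
\mathcal M_\varphi(U)=U_T(\varphi_T)-U_0(\varphi_0)-\int_0^TU_t\big((\partial_t+D\Delta-r)\varphi_t\big)\,dt .
\]
Then $\mathcal M_\varphi(U^\circ)$ is the integral of $\varphi$ against the noise driving $U^\circ$. Put
\[
\varphi^h_t=\mathcal C_t^{-1}(\partial_t-D\Delta+r)m_h(t),\qquad G_h(U)=U_0\big(m_h(0)/u_0\big)+\mathcal M_{\varphi^h}(U).
\]
Duhamel's formula gives $\E[G_h(U^\circ)U^\circ]=m_h$. By the Cameron--Martin theorem, the law of $U^\circ+m_h$ therefore has density $\exp(G_h-\frac12G_h(m_h))$ with respect to that of $U^\circ$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Propositions~\ref{prop:lan} and~\ref{prop:int} below. Let $R^h=d\PP_{\vt_h}/d\Q_{\vt_h}$, and note that $\bar U_{\vt_h}=\bar U_\vt-m_h+o(1)$. Proposition~\ref{prop:int} approximates $R^h$ by $F(\bar U_\vt-m_h)$ under $\Q_{\vt_h}$. By contiguity, the approximation also holds in $\Q_\vt$-probability. Likewise, $F(U^\circ-m_h)$ approximates $R(U^\circ-m_h)$ in probability, because the laws of $U^\circ$ and $U^\circ-m_h$ are equivalent. Hence, under $\Q_\vt$, jointly in finitely many $h$ and with $(\bar U_\vt,\bar Y)$,
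\[
\frac{d\PP_{\vt_h}}{d\Q_\vt}\xrightarrow{d}R(U^\circ-m_h)\exp\big(G_h(U^\circ)-\tfrac12G_h(m_h)\big)\exp\big(h_0Y-\tfrac12\Sigma h_0^2\big).
\]
The right side is strictly positive. It is the density of the law of $(U^A+m_h,Y+\Sigma h_0)$ with respect to that of $(U^\circ,Y)$. In particular, $U^A+m_h$ and $U^A$ have equivalent laws, so $m_h\in\mathcal H$. Divide by the same expression for $h=0$, and pass to $\PP_\vt$ by Le Cam's third lemma. The Cameron--Martin formula for $U^A$ gives the stated limit.
\end{proof}

\begin{proposition}\label{prop:lan}
Let $\chi_\delta\uparrow1$ sufficiently slowly. The laws of the movie under $\Q_{\vt_h}$ and $\Q_\vt$ are mutually contiguous. Under $\Q_\vt$ we have $(\bar U_\vt,\bar Y)\xrightarrow{d}(U^\circ,Y)$, with $Y\sim N(0,\Sigma)$ independent of $U^\circ$, and
\[
\log\frac{d\Q_{\vt_h}}{d\Q_\vt}=G_h(\bar U_\vt)-\tfrac12G_h(m_h)+h_0\bar Y-\tfrac12\Sigma h_0^2+o_{\Q_\vt}(1).
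\]
\end{proposition}

\begin{proposition}\label{prop:int}
The law of $U^A$ has a strictly positive density $R$ with respect to that of $U^\circ$. For $\vt_\delta\to\vt$ and any $c>0$ there is a bounded Lipschitz function $F$ on $\mathcal E$ with
\[
\E|R(U^\circ)-F(U^\circ)|\le c,\qquad\limsup\ \E_{\Q_{\vt_\delta}}\Big|\frac{d\PP_{\vt_\delta}}{d\Q_{\vt_\delta}}-F(\bar U_{\vt_\delta})\Big|\le c .
\]
\end{proposition}

Both propositions are proved in Section~\ref{app:sum}, from estimates for a single pair of frames.

\subsection{Results on two consecutive frames}

We work under $\Q_{\vt_\delta}$ for an arbitrary sequence $\vt_\delta\to\vt$. In this subsection all objects, including $K$ and $Y_j$, are computed at $\vt_\delta$. The functions $u,b$ and the operator $\mathcal C$ are evaluated at $t_j$. All estimates are uniform in $j$.

\paragraph{Links}
Measure positions in units of $\delta$, so that they lie in $\R/\ell\Z$, and write $\rho(x)=\rho\,u(\delta x)$. Every molecule present in frame $j$ or $j+1$ defines a \emph{link} of one of three types.
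\begin{itemize}
\item A \emph{move} starts at $x$, has displacement $e\in\R$ and ends at $y=x+e$. Moves have intensity $q\rho(x)p(e)$.
\item A \emph{death} at $x$ is present only in frame $j$. Deaths have intensity $(1-q)\rho(x)$.
\item A \emph{birth} at $y$ is present only in frame $j+1$. Births have intensity $\rho\delta^2b_j(\delta y)$, where
\[
b_j=\delta^{-2}\int_0^{\delta^2}\exp(t(D\Delta-r))\,b_{t_{j+1}-t}\,dt=b+O(\delta^2).
\]
The same expansion holds for derivatives in the parameter.
\end{itemize}
The links form a Poisson process $\eta$. We write $\nu$ for its intensity measure and for the Lebesgue density of that measure, and put $\tilde\eta=\eta-\nu$. For a function $Z$ of the links define the seminorm
\[
\|Z\|_*=\big\|\E[Z\mid\mu_{t_j},\mu_{t_{j+1}}]\big\|_{L^2}\le\|Z\|_{L^2}.
\]
We write $Z\equiv Z'$ if $\|Z-Z'\|_*=0$.

For functions $g,v,\varphi$ on $\Lambda$, let $\mathsf N^+(g)$ and $\mathsf N^-(g)$ be the compensated sums of $g(\delta\,\cdot)$ over births and deaths, respectively. With integrals over moves only, put
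\[
\mathsf J_F(v)=\delta\,\tilde\eta\big(v(\delta x)F(e)\big),\qquad\mathsf J(v)=\delta\,\tilde\eta\big(v(\delta x)e\big).
\]
Also put $\mathsf M(\varphi)=\mu_{t_{j+1}}(\varphi)-\E[\mu_{t_{j+1}}(\varphi)\mid\mu_{t_j}]$. All these variables have variance $O(\lambda)$, but only $\mathsf M(\varphi)$ is a function of the frames. The next two results replace functions of the links by functions of the frames.

\begin{proposition}\label{prop:first}
Let $g_+,g_-,v$ range over a bounded subset of $C^2(\Lambda)$, and let $\varphi$ solve $\mathcal C\varphi=bg_+-rug_--(2Duv)'$. Then
\[
\|\mathsf N^+(g_+)+\mathsf N^-(g_-)+\mathsf J(v)-\mathsf M(\varphi)\|_*^2=o(\lambda).
\]
\end{proposition}

\begin{proposition}\label{prop:second}
Let $\psi(e)=\partial_D\log p(e)=e^2/(4D^2)-1/(2D)$ on moves, and $\psi=0$ on other links. For fixed $\chi$,
\[
\limsup\ \frac1{\ell+\lambda}\Big\|\tilde\eta(\psi)+\mathsf J\Big(\frac{u'}{2Du}\Big)-Y_j\Big\|_*^2\lesssim\int_\R(1-\chi)^2\frac{k^2\hat p}{1-\hat p^2}\,dk ,
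\]
with a constant independent of $\chi$.
\end{proposition}

\paragraph{Exchange identities}
For a finite signed measure $\sigma$ on links put $\mathsf A(\sigma)\Phi(\eta)=\int\Phi(\eta+\delta_z)\,\sigma(dz)$, where $\delta_z$ is the Dirac mass. These operators commute. Let $\sigma_i=f_i\nu$ with $f_i\in L^2(\nu)$, and let $I_k(\sigma_1,\dots,\sigma_k)$ be the multiple Wiener--It\^o integral of $f_1\otimes\dots\otimes f_k$. For bounded $\Phi$, the multivariate Mecke equation gives
\begin{align}
\E\Big[\Phi\sum_{z_1,\dots,z_k\in\eta\text{ distinct}}\ \prod_if_i(z_i)\Big]&=\E\Big[\prod_i\mathsf A(\sigma_i)\,\Phi\Big],\label{eq:mecke}\\
\E[\Phi\,I_k(\sigma_1,\dots,\sigma_k)]&=\E\Big[\prod_i\big(\mathsf A(\sigma_i)-\sigma_i(1)\big)\,\Phi\Big].\label{eq:chaos}
\end{align}
A $k$-fold integral has second moment $k!$ times the squared norm of its symmetrised kernel. See \cite[Theorem 4.4 and Chapter 12]{LP} for these facts.

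For $\alpha,\beta\in L^1(\R)$, let $[\alpha,\beta]$ be the image on moves of the measure $\alpha(x)\beta(y)\,dx\,dy$. Let $[\alpha,\dagger]$ and $[\dagger,\beta]$ be the corresponding measures on deaths and births. Adding a move from $x$ to $y$ changes the frames in the same way as adding a death at $x$ and a birth at $y$. Hence
\begin{equation}\label{eq:factor}
\mathsf A([\alpha,\beta])=\mathsf A([\alpha,\dagger])\,\mathsf A([\dagger,\beta])\qquad\text{on functions of the two frames.}
\end{equation}
On such functions, $\mathsf A([\alpha,\beta])\mathsf A([\gamma,\gamma])=\mathsf A([\alpha,\gamma])\mathsf A([\gamma,\beta])$. If $\int\alpha=\int\beta=0$ and $\int\gamma=1$, then \eqref{eq:chaos} yields
\begin{align}
I_1([\alpha,\beta])&\equiv I_2([\alpha,\gamma],[\gamma,\beta])-I_2([\alpha,\beta],[\gamma,\gamma]),\label{eq:E1}\\
I_2([\alpha,\beta],\sigma)&\equiv I_3([\alpha,\gamma],[\gamma,\beta],\sigma)-I_3([\alpha,\beta],[\gamma,\gamma],\sigma),\label{eq:E2}
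\end{align}
provided all densities lie in $L^2(\nu)$.

To bound these integrals, let $\pi(dx,dy)=p(y-x)\,dx\,dy$ on $\R^2$. Call $f$ \emph{local} if $|f(x,y)|\le C_k(1+|x|)^{-k}\exp|y-x|$ for all $k$. Local functions may depend continuously on $D$, with locally uniform $C_k$; limits are then evaluated at the limiting $D$. Let $f^a=f(\cdot-a,\cdot-a)$, and let $\sigma_f^a$ be the image of $f^a\pi$ on moves. We write $[\alpha,\beta]^a$ for the analogous translate.

Since $u$ is smooth and positive,
\[
\rho(a)\int\frac{d\sigma_f^a}{d\nu}\,d\sigma_g^{a+a'}\longrightarrow c_{fg}(a'):=\pi(fg^{a'})
\]
uniformly in $a$. The left side decays faster than any power of $\operatorname{dist}(a',\ell\Z)$. For bounded weights $w$, the isometry therefore gives
\begin{equation}\label{eq:N1}
\Big\|\int_0^\ell w(a)\,I_k(\sigma^a_{f_1},\dots,\sigma_{f_k}^a)\,da\Big\|_{L^2}^2\lesssim\ell\rho^{-k}.
\end{equation}

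\begin{lemma}\label{lem:current}
Let $v$ be bounded in $C^1(\Lambda)$. Let $F$ have polynomial growth, locally uniformly in $D$, depend continuously on $D$, and satisfy $\int Fp=0$. With $c_F=(2D)^{-1}\int eF(e)p(e)\,de$,
\[
\|\mathsf J_F(v)-c_F\mathsf J(v)\|_*^2=o(\lambda).
\]
\end{lemma}

\begin{proof}
For $\alpha,\beta\in C_c^\infty(\R)$ with zero integrals put $F_{\alpha\beta}(e)=p(e)^{-1}\int\alpha(x)\beta(x+e)\,dx$. A function in $L^2(p)$ orthogonal to all $F_{\alpha\beta}$ has vanishing second derivative, so it is affine. Since $F(e)-c_Fe$ is orthogonal to affine functions, it lies in the closed span of the $F_{\alpha\beta}$. Moreover $\|\mathsf J_G(v)\|_{L^2}^2\lesssim\lambda\|G\|^2_{L^2(p)}$ for every $G$. It is therefore enough to show $\|\mathsf J_{F_{\alpha\beta}}(v)\|_*^2=o(\lambda)$.

Up to an error with second moment $O(\delta^2\lambda)$,
\[
\mathsf J_{F_{\alpha\beta}}(v)=\delta q\int_0^\ell v(\delta a)\rho(a)\,I_1([\alpha,\beta]^a)\,da .
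\]
Apply \eqref{eq:E1} with $\gamma\in C_c^\infty$, and then \eqref{eq:N1}. The squared seminorm of the right side is $O(\delta^2\ell)=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
\emph{Step 1: reduction.} The variable $\mathsf M(\varphi)$ is a compensated sum over links. Its summand is $\varphi$ on births, $-\varphi+O(\delta^2)$ on deaths, and $\delta\varphi'(\delta x)e+O(\delta^2(1+e^2))$ on moves. So it differs from $\mathsf N^+(\varphi)-\mathsf N^-(\varphi)+\mathsf J(\varphi')$ by a term with second moment $O(\delta^2\lambda)$. Replace $(g_+,g_-,v)$ by $(g_+-\varphi,g_-+\varphi,v-\varphi')$. It remains to treat the case
\begin{equation}\label{eq:divfree}
bg_+-rug_--(2Duv)'=0,\qquad\varphi=0 .
\end{equation}

\emph{Step 2: exchanges along an arc.} Fix $a\in[0,1)$ and consider the cells $E_i=a+[i,i+1)$, $i\in\Z/\ell\Z$. Define $Z_i^-$, $Z_i^+$, $Z_i^0$ and $Z_i^{\leftarrow}$ as the sums of $1/\nu(z)$ over the following links $z\in\eta$, in this order: deaths in $E_i$; births in $E_i$; moves from $E_i$ to $E_i$; and moves from $E_i$ to $E_i-1$. Moves that wind around the circle are not counted. These $4\ell$ variables are independent with mean one, and
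\[
\Var Z_i^\pm\lesssim\frac1{\rho\delta^2}\lesssim\frac\ell\lambda,\qquad
\Var Z_i^0+\Var Z_i^\leftarrow\lesssim\frac1\rho\lesssim\frac1{\ell\lambda}.
\]
Let $[i,k]$ be the arc of cells from $i$ to $k$ in the positive direction, and $(i,k]=[i,k]\setminus\{i\}$. Then
\begin{equation}\label{eq:worm}
Z_i^-Z_k^+\prod_{l\in(i,k]}Z_l^\leftarrow\equiv\prod_{l\in[i,k]}Z_l^0,\qquad\quad
\prod_{l}Z_l^\leftarrow\equiv\prod_lZ^0_l .
\end{equation}
Indeed, by \eqref{eq:mecke} and \eqref{eq:factor}, both sides of the first identity act by adding to each frame one uniform point in every cell of $[i,k]$. Both sides of the second do so in every cell of the circle.

\emph{Step 3: linearisation.} Write $\tilde Z=Z-1$. Let $\mathsf P$ be a product of at most $\ell$ distinct variables $Z_l^0$ or $Z_l^\leftarrow$, and let $\mathsf S$ be the sum of the corresponding $\tilde Z$. Expanding the product into orthogonal terms gives
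\[
\E(\mathsf P-1)^2\lesssim\lambda^{-1},\qquad\E(\mathsf P-1-\mathsf S)^2\lesssim\lambda^{-2}.
\]
For $\mathsf P_{ik}=\prod_{(i,k]}Z_l^\leftarrow$ and the corresponding sum $\mathsf S_{ik}$,
\[
Z_i^-Z_k^+\mathsf P_{ik}=1+\tilde Z_i^-+\tilde Z_k^++\mathsf S_{ik}+(\mathsf P_{ik}-1-\mathsf S_{ik})+(\tilde Z_i^-+\tilde Z_k^+)(\mathsf P_{ik}-1)+\tilde Z_i^-\tilde Z_k^+\mathsf P_{ik}.
\]
Sum over $i,k$ with weights $\delta^2w_{ik}$, where $|w_{ik}|\lesssim1$. Conditionally on the moves, the $\tilde Z^\pm$ are independent and centred. Hence
\begin{align*}
\E\Big(\delta^2\sum_{i,k}w_{ik}\tilde Z_i^-(\mathsf P_{ik}-1)\Big)^2&\lesssim\delta^4\cdot\ell\cdot\frac\ell\lambda\cdot\frac{\ell^2}\lambda\lesssim\lambda^{-2},\\
\E\Big(\delta^2\sum_{i,k}w_{ik}\tilde Z_i^-\tilde Z_k^+\mathsf P_{ik}\Big)^2&\lesssim\delta^4\cdot\ell^2\cdot\frac{\ell^2}{\lambda^2}\lesssim\lambda^{-2}.
\end{align*}
The first bound also holds with $\tilde Z_k^+$ in place of $\tilde Z_i^-$. The identities \eqref{eq:worm} now imply
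\begin{equation}\label{eq:lin}
\begin{gathered}
\Big\|\lambda\delta^2\sum_{i,k}w_{ik}\Big(\tilde Z_i^-+\tilde Z_k^+-\tilde Z_i^0+\sum_{l\in(i,k]}(\tilde Z_l^\leftarrow-\tilde Z_l^0)\Big)\Big\|_*\lesssim1,\\
\Big\|\lambda\sum_l(\tilde Z_l^\leftarrow-\tilde Z_l^0)\Big\|_*\lesssim1 .
\end{gathered}
\end{equation}

\emph{Step 4: choice of weights.} By \eqref{eq:divfree}, the functions $w_-=rug_-$ and $w_+=bg_+$ have the same integral $\bar w$. They are thus the two marginals of
\[
w(x_1,x_2)=\frac{w_-(x_1)+w_+(x_2)}L-\frac{\bar w}{L^2}.
\]
Take $w_{ik}=w(\delta i,\delta k)$. Let $\omega(x)$ be the integral of $w$ over all $(x_1,x_2)$ whose positively oriented arc contains $x$. Then $\omega'=w_--w_+$.

Average the first variable in \eqref{eq:lin} over $a\in[0,1)$. The term with $\tilde Z^0_i$ has second moment $O(\delta^2\lambda)$. Replacing Riemann sums by integrals, and cell values by point values, causes errors of the same order. Since $\lambda=\rho\delta$, what remains is
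\[
\mathsf N^-(g_-)+\mathsf N^+(g_+)+\mathsf J_F(\omega/u),\qquad F(e)=\frac{(1-|e+1|)_+-(1-|e|)_+}{p(e)} .
\]
In the same way, the second variable in \eqref{eq:lin} yields $\mathsf J_F(1/u)$. Here $c_F=-1/(2D)$. Lemma~\ref{lem:current} and $\lambda\to\infty$ give
\[
\big\|\mathsf N^-(g_-)+\mathsf N^+(g_+)-\mathsf J\big(\omega/(2Du)\big)\big\|_*^2+\|\mathsf J(1/u)\|_*^2=o(\lambda).
\]
By \eqref{eq:divfree}, $\omega+2Duv$ is a constant, and it is bounded uniformly. This proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
For local $f,g$ put $\mathcal Q(f,g)=\int_0^\ell\rho(a)I_2(\sigma_f^a,\sigma_g^a)\,da$. This form is symmetric and bilinear.

\emph{Step 1: from the score to a quadratic form.} Let $\gamma$ be the $N(0,D)$ density and $\alpha(x)=x\gamma(x)$. Define the local functions
\[
f_0(x,y)=\frac{\gamma(x)\gamma(y)}{p(y-x)},\qquad f_1=xf_0,\qquad f_2=yf_0,\qquad f_3=xyf_0 .
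\]
The function $f_0$ is the $N(0,D/2)$ density evaluated at $(x+y)/2$. With $e=y-x$ it follows that
\[
\int_\R f_3^a(x,y)\,da=-D^2\psi(e),\qquad\int_\R(a-x)f_3^a(x,y)\,da=-D^2\psi(e)\,e/2 .
\]
Expand $\rho(a)/\rho(x)$ around $a=x$. The measure $-qD^{-2}\int_0^\ell\rho(a)[\alpha,\alpha]^a\,da$ then has $\nu$-density
\[
\psi(e)+\delta\,\frac{u'}u(\delta x)\,F(e)+O\big(\delta^2(1+e^4)\big),\qquad F(e)=e\psi(e)/2 .
\]
Here $c_F=1/(2D)$. By \eqref{eq:E1} and Lemma~\ref{lem:current},
\begin{equation}\label{eq:toQ}
\Big\|\tilde\eta(\psi)+\mathsf J\Big(\frac{u'}{2Du}\Big)-\frac q{D^2}\big(\mathcal Q(f_0,f_3)-\mathcal Q(f_1,f_2)\big)\Big\|_*^2=o(\lambda).
\end{equation}

\emph{Step 2: only the marginals matter.} Put $\Gamma(f)^2=2\sup_k\hat c_{ff}(k)$. The isometry, Plancherel's identity and $|\hat c_{fg}|^2\le\hat c_{ff}\hat c_{gg}$ give
\[
\ell^{-1}\|\mathcal Q(f,g)\|^2_{L^2}\longrightarrow\int_\R(c_{ff}c_{gg}+c_{fg}c_{gf})\le\Gamma(f)^2\|g\|^2_{L^2(\pi)} .
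\]
Let $\mathcal N$ be the span of all functions $\beta_1(x)\beta_2(y)/p(y-x)$, where $\beta_1,\beta_2\in C_c^\infty$ have zero integrals. For $g\in\mathcal N$, \eqref{eq:E2} and \eqref{eq:N1} give $\|\mathcal Q(f,g)\|_*^2\lesssim\ell/\rho=o(\ell)$. Consequently, for all local $f,g$,
\begin{equation}\label{eq:dist}
\limsup\ \ell^{-1/2}\|\mathcal Q(f,g)\|_*\le\Gamma(f)\operatorname{dist}_{L^2(\pi)}(g,\mathcal N).
\end{equation}

If $G\perp\mathcal N$, then $\partial_x\partial_yG=0$ as a distribution. The Fourier transform of $G(x,x+e)$ in $x$ thus solves $(\mathrm ik-\partial_e)\partial_e\hat G=0$. For almost every $k$ it lies in the span of $1$ and $\exp(\mathrm ike)$. In $L^2(p)$, this span has the orthonormal basis $1$ and $(\exp(\mathrm ike)-\hat p)/\sqrt{1-\hat p^2}$. Projecting onto these spans gives
\begin{equation}\label{eq:marg}
\operatorname{dist}(g,\mathcal N)^2\le\frac1{2\pi}\int_\R\Big(|\hat g_1|^2+\frac{|\hat g_2-\hat p\hat g_1|^2}{1-\hat p^2}\Big)dk,
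\end{equation}
where $g_1,g_2$ are the densities of the two marginals of $g\pi$.

The marginals of $f_3$, $f_1$ and $f_2$ are $(0,0)$, $(\alpha,0)$ and $(0,\alpha)$, and $\hat\alpha=-\mathrm iDk\hat p^{1/2}$. The functions
\[
f_1^\chi=D\big(K(x)-PK(y)\big),\qquad f_2^\chi=D\big(K(y)-PK(x)\big)
\]
have marginals with Fourier transforms $(\chi\hat\alpha,0)$ and $(0,\chi\hat\alpha)$. Moreover $\Gamma(f_2^\chi)^2\le2\sup|\hat\alpha|^2/(1-\hat p^2)<\infty$. Write
\[
\mathcal Q(f_1,f_2)-\mathcal Q(f_1^\chi,f_2^\chi)=\mathcal Q(f_1,f_2-f_2^\chi)+\mathcal Q(f_2^\chi,f_1-f_1^\chi).
\]
By \eqref{eq:dist} and \eqref{eq:marg}, we may drop $\mathcal Q(f_0,f_3)$ from \eqref{eq:toQ} and replace $\mathcal Q(f_1,f_2)$ by $\mathcal Q(f_1^\chi,f_2^\chi)$. The cost is the bound stated in the proposition.

\emph{Step 3: comparison with $Y_j$.} The prediction errors in \eqref{eq:Y} are compensated sums over links, say $M_j=\tilde\eta(k_a)$ and $M_j'=\tilde\eta(k_a')$. Hence
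\[
M_jM_j'=I_2(k_a\nu,k_a'\nu)+\eta(k_ak_a').
\]
Also $\E[M_j\mid\mu_{t_j}]=0$, and for any kernels $K_1,K_2$,
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(X_{j+1}(K_1),X_{j+1}(K_2)\mid\mu_{t_j}\big)=\E[X_{j+1}(K_1K_2)\mid\mu_{t_j}]-q^2X_j(PK_1\cdot PK_2).
\end{equation}
It follows that $\E[Y_j\mid\mu_{t_j}]=0$. So $Y_j$ equals $-\int I_2(k_a\nu,k'_a\nu)\rho(a)^{-1}da$ plus a compensated single integral, whose variance is $O(\ell/\rho)$.

The double integral differs from $-qD^{-2}\mathcal Q(f_1^\chi,f_2^\chi)$ in two ways. Its kernels contain factors $q=1+O(\delta^2)$ and $\rho(x)/\rho(a)=1+O(\delta|x-a|)$. They also charge births and deaths, which have relative intensity $O(\delta^2)$. By the isometry, the difference has second moment $O(\delta^2\ell)$. This completes the proof.
\end{proof}

\subsection{Results on the whole movie}\label{app:sum}

We now attach the index $j$ to the variables of step $j$. Under $\Q_{\vt_\delta}$ the frames form a Markov chain. Given frames $j$ and $j+1$, the links of step $j$ are independent of all other frames. Let $Z_j$ be functions of these links with $\E[Z_j\mid\mu_{t_j}]=0$. Orthogonality of martingale differences gives
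\begin{equation}\label{eq:orth}
\Big\|\E\Big[\sum_jZ_j\Bigm|\text{movie}\Big]\Big\|_{L^2}^2=\sum_j\|Z_j\|_*^2 .
\end{equation}
For smooth $\varphi(t,x)$, summation by parts gives
\begin{equation}\label{eq:sbp}
N^{-1/2}\sum_j\mathsf M_j(\varphi_{t_j})=\mathcal M_\varphi(\bar U_{\vt_\delta})+o_{L^2}(1).
\end{equation}
Note also that $n\lambda\lesssim N$, $\eps^2n(\ell+\lambda)\lesssim1$ and $\eps^2n\ell\to(1-\tau)LT$.

\begin{proof}[Proof of Proposition~\ref{prop:lan}]
\emph{Step 1: the score.} Consider the path $\vt_{th}$, $0\le t\le1$, and let a dot denote differentiation in $t$. The record consisting of the initial frame and all links has a positive likelihood. This likelihood is smooth in $t$, and for fixed $\delta$ its score has bounded second moment. By Fubini's theorem, the density $\mathsf q_t$ of the movie is absolutely continuous in $t$. Its score $S_t$ is the conditional expectation of the score of the record.

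The initial frame contributes $U^{A,N}_0(N^{1/2}\dot u_0/u_0)$ to the score of the record. Step $j$ contributes a conditionally centred compensated sum. Its summand is the logarithmic derivative of $qp(e)$ on moves, of $1-q$ on deaths and of $b_j$ on births. Up to a term with second moment $O(\delta^2\lambda/N)$, this contribution is
\[
\eps h_0\,\tilde\eta_j(\psi)+\mathsf N^+_j(\dot b/b)+\mathsf N^-_j(\dot r/r).
\]
Apply Proposition~\ref{prop:second}. Then apply Proposition~\ref{prop:first} with
\[
(g_+,g_-,v)=N^{1/2}\big(\dot b/b,\ \dot r/r,\ -\eps h_0u'/(2Du)\big).
\]
The right side of its elliptic equation is $N^{1/2}(\dot b-\dot ru+\eps h_0u'')$. By differentiating \eqref{eq:pde} in the parameter, we see that this converges to $\mathcal C\varphi^h$. From \eqref{eq:orth} and \eqref{eq:sbp} we obtain
\begin{equation}\label{eq:score}
S_t=G_h(\bar U_{\vt_{th}})+h_0\bar Y^{th}+o_\chi(1).
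\end{equation}
Here $\bar Y^{th}$ is the statistic \eqref{eq:Y} computed at $\vt_{th}$. The symbol $o_\chi(1)$ denotes a term whose $L^1(\Q_{\vt_{th}})$-norm tends to zero when first $\delta\to0$ and then $\chi\uparrow1$. The estimates hold along arbitrary parameter sequences, so they are uniform in $t$ and bounded $h$. For one fixed $\chi$, they also show that $S_t$ is bounded in $L^2$.

\emph{Step 2: recentring.} Clearly $G_h(\bar U_{\vt_{th}})=G_h(\bar U_\vt)-tG_h(m_h)+o(1)$. We claim that, under $\Q_{\vt_h}$ and uniformly in bounded $h$,
\begin{equation}\label{eq:shift}
\bar Y-\bar Y^h=\Sigma h_0+o_\chi(1).
\end{equation}
Fix $\chi$, and mark quantities computed at $\vt_h$ by the index $h$. The profiles at $\vt_h$ and $\vt$ differ by $O(N^{-1/2})$ in $C^1$, and $\int K=0$. Hence
\[
|\E_hM_j|+|\E_hM_j'|\lesssim\rho\delta N^{-1/2}=\rho^{1/2}\delta^{3/2}.
\]
The kernels in $Y_j$ and $Y_j^h$ differ by $o(1)$ in Schwartz space, and the ratio of the weights tends to one. The isometry thus gives $\Var_h(Y_j-Y_j^h)=o(\ell)$. So the martingale part of $\bar Y-\bar Y^h$ is negligible.

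The $Y_j^h$ are conditionally centred. By \eqref{eq:cov},
\[
\E_h[Y_j\mid\mu_{t_j}]=-\int_0^\ell\frac{V_jV_j'+q_h^2X_j(P_hK\cdot P_hPK)-q^2X_j(PK\cdot P^2K)}{\rho_j(a)}\,da,
\]
where
\[
V_j=\tilde X^h_j(q_hP_hK-qPK)+\E_hM_j,\qquad V'_j=\tilde X_j^h(K-q_hP_hPK)+\E_hM_j' .
\]
On Schwartz functions, $P_h=P+\eps h_0\Delta P+O(\eps^2)$. Also $q_h-q=o(\delta^2)$ and $\eps\le\delta^{3/2}$. The conditional mean therefore has standard deviation $O(\delta^{3/2}\ell^{1/2})$. After summation over $j$, this contributes at most $O(\eps n\delta^{3/2}\ell^{1/2})=O(\delta^{1/2})$. Its expectation is
\[
-\ell\eps h_0\big(\langle\Delta PK,K-P^2K\rangle+\langle\Delta PK,P^2K\rangle+\langle PK,\Delta P^2K\rangle\big)+o(\ell\delta^{3/2}).
\]
By Plancherel's identity, the main term equals
\[
\frac{\ell\eps h_0}{2\pi}\int_\R\chi^2\,\frac{k^4\hat p^2(1+\hat p^2)}{(1-\hat p^2)^2}\,dk .
\]
Multiplying by $\eps n$ proves \eqref{eq:shift}.

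\emph{Step 3: integration.} Put $W=G_h(\bar U_\vt)+h_0\bar Y$ and $\iota=G_h(m_h)+\Sigma h_0^2$. By \eqref{eq:score}, \eqref{eq:shift} and a diagonal argument, a sufficiently slow choice of $\chi_\delta$ gives, for every $h$,
\[
\sup_{t\le1}\E_{\Q_{\vt_{th}}}|S_t-W+t\iota|\to0 .
\]
The derivative of $\mathsf q_t\exp(-tW+t^2\iota/2)$ is this same function multiplied by $S_t-W+t\iota$. Hence, for every $C$,
\[
\int_{\{|W|\le C\}}\big|\mathsf q_1\exp(-W+\iota/2)-\mathsf q_0\big|\to0 .
\]
As $S_0$ and $S_1$ are bounded in $L^2$ under their respective laws, $W$ is tight under both $\Q_\vt$ and $\Q_{\vt_h}$. Mutual contiguity and the likelihood expansion follow.

Finally, $(\bar U_\vt,\bar Y)$ is tight under $\Q_\vt$. Let $(U^\circ,Y)$ be a limit point. Under $\Q_{\vt_h}$ we know that $\bar U_\vt\xrightarrow{d}U^\circ+m_h$. Comparing Le Cam's third lemma with the Cameron--Martin density shows that
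\[
\E[\exp(h_0Y-\Sigma h_0^2/2)\mid U^\circ]=1\qquad\text{for all }h_0 .
\]
So $Y\sim N(0,\Sigma)$, independently of $U^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
We work under $\Q_{\vt_\delta}$.

\emph{Step 1: complete histories.} On the complete histories of all species, the interacting system has density $\mathcal R_\delta$, where
\[
\log\mathcal R_\delta=\sum_s\Big(\int\log\frac{B_s(x,z^N_{t-}(x))}{b^s(t,x)}\,\Pi^s(dt,dx)-N\iint\big(B_s(x,z_t^N(x))-b^s(t,x)\big)\,dx\,dt\Big).
\]
The field $\kappa*U^N_t(x)$ has bounded moments of all orders. Its increments have second moment $O(|t-t'|+|x-x'|^2)$. Put $H^s=\nabla_zB_s\cdot\kappa*U^N_{t-}/b^s$, with the gradient evaluated as in \eqref{eq:spde}. Taylor's formula and the isometry for predictable integrands give
\[
\log\mathcal R_\delta=\sum_s\Big(\int H^s\,d\tilde\Pi^s-\frac12\iint(H^s)^2b^s\,dx\,dt\Big)+o_{L^1}(1).
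\]
Freeze $\kappa*U^N$ on the boxes of a fixed space-time grid, using the left endpoint in time. The resulting $L^1$-error vanishes with the mesh, uniformly in $\delta$. Up to an arbitrarily small error, $\log\mathcal R_\delta$ is thus a fixed polynomial in finitely many variables $U_t^{s,N}(\varphi)$ and $\tilde\Pi^s(g)$.

The same approximation applies to the decoupled equation. So $\mathcal R_\delta$ converges, jointly with these variables and with $\bar U_{\vt_\delta}$, to
\[
\mathcal R=\exp\sum_s\Big(\int H^s\sqrt{b^s}\,dW_1^s-\frac12\iint(H^s)^2b^s\,dx\,dt\Big).
\]
Here $H^s$ is built from the decoupled solution. It is Gaussian with bounded variance, so Novikov's condition holds on short time intervals and $\E\mathcal R=1$. By Girsanov's theorem, $\mathcal R$ transforms the decoupled equation into \eqref{eq:spde}. Hence $R(U^\circ)=\E[\mathcal R\mid U^\circ]>0$. Since $\E\mathcal R_\delta=\E\mathcal R=1$, the $\mathcal R_\delta$ are uniformly integrable, which also gives contiguity.

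\emph{Step 2: conditional law of the production events.} For smooth $g(t,x)$ put $\varphi_t=\mathcal C_t^{-1}(b_tg_t)$ and define the residual
\[
Z=Z(g)=\tilde\Pi^A(g)-\mathcal M_\varphi(\bar U_{\vt_\delta}).
\]
We have $\tilde\Pi^A(g)=N^{-1/2}\sum_j\mathsf N_j^+(g_{t_j})+o_{L^2}(1)$. Proposition~\ref{prop:first}, \eqref{eq:orth} and \eqref{eq:sbp} therefore give
\begin{equation}\label{eq:resid}
\E[Z\mid\text{movie}]\to0\quad\text{in }L^2 .
\end{equation}
Moreover, $Z$ is $N^{-1/2}$ times a compensated Poisson integral of a uniformly bounded function of a life history. Its fourth moment is thus bounded.

Give each activator molecule one of $k$ colours, independently and uniformly. This produces $k$ independent systems of size $N/k$, and $Z=k^{-1/2}\sum_{i\le k}Z_i$ with the corresponding residuals $Z_i$. For fixed $k$, \eqref{eq:resid} holds in each system. Let $\Psi_i$ be the conditional expectation of $\exp(\mathrm iZ_i/\sqrt k)$ given the movie of colour $i$. The $\Psi_i$ are i.i.d.\ and bounded by one in modulus. The coloured movies determine the original movie, so
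\[
\Var\E[\exp(\mathrm iZ)\mid\text{movie}]\le\Var\prod_i\Psi_i\le k\,\E|\Psi_1-1|^2\le2\,\E\big(\E[Z_1\mid\text{movie }1]\big)^2+\frac{\E Z_1^4}{2k}.
\]
Let $\delta\to0$ and then $k\to\infty$. The left side tends to zero. Since $Z(g)$ is linear in $g$, the conditional law of any finite vector of residuals converges in probability to its unconditional Gaussian limit. This remains true if we append variables of the hidden species, which are independent of the activator.

\emph{Step 3: conclusion.} In Step 1 we may take the functions $g$ smooth, by $L^2$-approximation. We may also replace each $U_t^{A,N}(\varphi)$ by a short time average of $\bar U_{\vt_\delta}$. By uniform integrability, $\mathcal R_\delta$ is then asymptotically within $c$ in $L^1$ of a variable $F_0(\bar U_{\vt_\delta},\mathbf Z)$. Here $\mathbf Z$ is a finite vector of residuals and hidden variables. The function $F_0$ is bounded and Lipschitz, and depends on its first argument through finitely many linear functionals. It can be chosen to approximate $\mathcal R$ within $c$ as well.

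By Step 2, the limit $\mathbf Z^\circ$ of $\mathbf Z$ is independent of $U^\circ$. With $F(U)=\E F_0(U,\mathbf Z^\circ)$, Step 2 also gives
\[
\E[F_0(\bar U_{\vt_\delta},\mathbf Z)\mid\text{movie}]-F(\bar U_{\vt_\delta})\to0\quad\text{in }L^1 .
\]
Since $d\PP_{\vt_\delta}/d\Q_{\vt_\delta}=\E[\mathcal R_\delta\mid\text{movie}]$ and conditional expectation contracts $L^1$, both assertions follow.
\end{proof}

\subsection{Results on rare reactions}\label{app:rare}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
If $N\delta^2\to\infty$, apply Theorem~\ref{thm:main} along subsequences on which $N\eps^2$ converges. The likelihood ratio tends to one, so the total variation distance vanishes.

Conversely, suppose that $N\delta^2$ is bounded along a subsequence. The life histories form a Poisson process, with an intensity $\nu_*$ of total mass $O(N)$. For a history put $f_j=\mathbf 1\{\text{alive at }t_{j+1}\}-\mathbf 1\{\text{alive at }t_j\}$. Then
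\[
\nu_*(f_j)=0,\qquad\nu_*(f_j^2)=2NL(1-q),\qquad\sum_jf_j^2\le2,\qquad|\nu_*(f_jf_k)|\lesssim N\delta^4\quad(j\ne k).
\]
The statistic $S=\sum_{j<n}(\mu_{t_{j+1}}(\Lambda)-\mu_{t_j}(\Lambda))^2$ has mean $2NLn(1-\exp(-\theta\delta^2))$. Under both parameters,
\[
\Var S=\sum_{j,k}\big(\nu_*(f_j^2f_k^2)+2\nu_*(f_jf_k)^2\big)\lesssim N+N^2\delta^2\lesssim N .
\]
The two means differ by $2LTh_1N^{1/2}(1+o(1))$. Let $d_H$ be the $L^2$-distance between the square roots of the two densities. By the Cauchy--Schwarz inequality,
\[
|\E_{\vt_h}S-\E_\vt S|\le d_H\big(\|S-\E_\vt S\|_{L^2(\PP_{\vt_h})}+\|S-\E_\vt S\|_{L^2(\PP_\vt)}\big)\lesssim d_H\,N^{1/2}.
\]
So $d_H$, and with it the total variation distance, stays bounded away from zero along the subsequence.
\end{proof}

\end{document}
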